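\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\sumt}{\sum_{t=1}^T}
\newcommand{\sumi}{\sum_{i=1}^d}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\hbl}{\hat{\bm{\ell}}}
\newcommand{\hbL}{\widehat{\bm{L}}}
\newcommand{\bV}{\bm{V}}
\newcommand{\tV}{\widetilde{\bm{V}}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\talpha}{\widetilde{\alpha}}
\newcommand{\expix}{\textsc{Exp3-IX}}
\newcommand{\fplix}{\textsc{FPL-IX}}

\title{A leave-one-out analysis of implicit exploration\\ in bandit problems with side observations}
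\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandit problems in which a directed graph, hidden until the learner has acted, determines which additional losses are revealed. Koc\'ak, Neu, Valko and Munos bounded the regret of their algorithms \expix{} and \fplix{} in terms of the independence numbers of these graphs. The difficult part of their analysis is a graph inequality, proved by rounding the probabilities, expanding nodes into cliques, and invoking an indegree bound that rests on Tur\'an's theorem. We replace all of these steps by one observation: among several independently drawn actions, those revealed by no other draw form an independent set. Taking expectations and summing a geometric series then gives a stronger inequality, which also applies directly to combinatorial actions. We obtain short, self-contained proofs of the regret guarantees of both algorithms, with the original tuning and with equal or smaller constants.
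\end{abstract}

\section{Introduction}

Consider a seller who offers one of $d$ prices to each arriving customer. If the customer buys, the seller also learns that every lower price would have been accepted, and a refusal settles all higher prices in the same way. One action may thus reveal the outcomes of many others. This relation is not symmetric, and the seller does not know it when making the offer.

Such problems fit the model of \emph{online learning with side observations} of \citet{mannor}. In every round, the environment assigns losses to $d$ components and picks a directed \emph{observability graph} on $[d]=\{1,\dots,d\}$. The learner plays a vector $\bV\in\{0,1\}^d$ with at most $m$ ones and pays the losses of the selected components. We say that $\bV$ \emph{reveals} $i$ if there is an edge $j\to i$ with $V_j=1$, in which case the learner sees the loss of $i$. All graphs in this paper contain every loop $i\to i$, so selected components are always revealed. The difficulty of the problem is measured by the \emph{independence number} $\alpha$, the largest size of a set of nodes with no edge between two distinct members.

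For $m=1$ and directed graphs, \citet{alon13} achieved regret $\widetilde{O}(\sqrt{\alpha T})$ over $T$ rounds with an algorithm that sees each graph before acting. \citet{kocak} removed this requirement by \emph{implicit exploration}, which adds a small constant to the denominator of each loss estimate. Their main result is a regret bound for the resulting algorithm \expix{}, and they also give an oracle-efficient counterpart, \fplix{}, for $m>1$. Both bounds rely on an inequality that compares the probabilities of playing and of observing a component. Its proof, adapted from \citet{alon13}, rounds the probabilities to a grid, controls the rounding error, and replaces each node by a clique of proportional size. It then imports a bound on the indegree sequence of a directed graph, which is in turn proved by repeated use of Tur\'an's theorem. A variant of the inequality appears in \citet[Lemma~5]{alon15}, and the recent first-order bounds of \citet{zhang} use it in its original form.

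In the present paper, we prove the guarantees of \citet{kocak} without any of these steps. The argument is easiest to describe for $m=1$. Suppose that arm $i$ is played with probability $q_i$ and revealed with probability $o_i$, and draw $k$ arms independently. \emph{The draws that no other draw reveals form an independent set.} Their expected number $k\sum_i q_i(1-o_i)^{k-1}$ is therefore at most $\alpha$, and a weighted sum of these bounds over $k$ is the inequality that we need.

This kind of leave-one-out count is familiar from the estimation of missing mass \citep{good} and from the sampling lemma of \citet{gartner}, and finding independent sets by sampling is classical \citep{alonspencer}. \citet{cohen} also study random sampling in observability graphs, but analyze it through Tur\'an's theorem. We know of no earlier proof of the graph inequality by the present count. The online learning parts of our proofs are condensed forms of standard arguments, which we credit where they are used and give in full.

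We now state the inequality, which is the only fact about graphs needed for either algorithm. Appendix~\ref{app:graph} carries out the argument above for general $m$.

\begin{lemma}\label{lem:graph}
Let $G$ be a directed graph on $[d]$ with all loops and with independence number $\alpha$. Let $\bV\in\{0,1\}^d$ be a random vector with $\|\bV\|_1\le m$, and put $q_i=\Prob[V_i=1]$ and $o_i=\Prob[\bV\text{ reveals }i]$. Then, for every $c>0$,
\[
 \sumi\frac{q_i}{o_i+c}\le m\alpha\log\Bigl(1+\frac1c\Bigr).
\]
\end{lemma}

The corresponding bound of \citet[Lemmas~1--3]{kocak} is $2m\alpha\log\bigl(1+(m\lceil d^2/c\rceil+d)/\alpha\bigr)+2m$, which is more than twice as large because $\alpha\le d$.

\section{Multi-armed bandits with side observations}\label{sec:bandit}

We begin with $m=1$ and $d\ge2$ arms. In round $t$, the environment chooses losses $\bl_t\in[0,1]^d$ and a graph $G_t$ with independence number $\alpha_t$, both possibly depending on the past. The learner draws an arm $I_t$, and only then sees $G_t$ and the losses $\ell_{t,i}$ with $I_t\to i$. The regret is
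\[
 R_T=\max_{j\in[d]}\E\Bigl[\sumt(\ell_{t,I_t}-\ell_{t,j})\Bigr].
\]
We write $\E_t$ for the expectation given $\bl_t$, $G_t$ and everything that happened before round $t$. Let $O_{t,i}$ be the indicator that $i$ is revealed in round $t$, and let $o_{t,i}=\E_t[O_{t,i}]$.

\subsection{Exponential weights with implicit exploration}

The algorithm \expix{} of \citet{kocak} has parameters $\eta_t,\gamma_t>0$ that are determined before round $t$. With $\hL_{t,i}=\sum_{s\le t}\hl_{s,i}$, it plays arm $i$ with probability $p_{t,i}$ and estimates the losses by $\hl_{t,i}$, where
\[
 p_{t,i}=\frac{e^{-\eta_t\hL_{t-1,i}}}{\sum_{j=1}^d e^{-\eta_t\hL_{t-1,j}}}
 \qquad\text{and}\qquad
 \hl_{t,i}=\frac{O_{t,i}\,\ell_{t,i}}{o_{t,i}+\gamma_t}.
\]
Here $o_{t,i}=\sum_{j\to i}p_{t,j}$ can be computed once $G_t$ is known. Since $O_{t,i}$ is an indicator with mean $o_{t,i}$, we have
\begin{equation}\label{eq:moments}
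 \ell_{t,i}-\frac{\gamma_t}{o_{t,i}+\gamma_t}\le\E_t[\hl_{t,i}]\le\ell_{t,i}
 \qquad\text{and}\qquad
 \E_t[\hl_{t,i}^2]\le\frac1{o_{t,i}+\gamma_t}.
\end{equation}

\subsection{Regret guarantees for \expix}

Averaged over the arms, both the bias and the second moment in \eqref{eq:moments} are controlled by
\[
 Q_t=\sumi\frac{p_{t,i}}{o_{t,i}+\gamma_t},
\]
and $0<Q_t\le d$ because $o_{t,i}\ge p_{t,i}$. To sum over rounds, we use an inequality of \citet{auer}: positive numbers $a_t$ with partial sums $A_t=a_1+\dots+a_t$ satisfy
\begin{equation}\label{eq:sum}
 \sumt\frac{a_t}{\sqrt{A_t}}\le\sumt\frac{2(A_t-A_{t-1})}{\sqrt{A_t}+\sqrt{A_{t-1}}}=2\sqrt{A_T}.
\end{equation}
The next statement is Theorem~1 of \citet{kocak}. Like them, we use the potential of \citet{gyorfi}.

\begin{theorem}\label{thm:exp}
With $\eta_t=\gamma_t=\sqrt{(\log d)/(d+\sum_{s<t}Q_s)}$, \expix{} has regret
\[
 R_T\le4\,\E\Bigl[\sqrt{\bigl(d+\textstyle\sumt Q_t\bigr)\log d}\,\Bigr].
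\]
\end{theorem}

\begin{proof}
Let $\Phi_t(\eta)=-\frac1\eta\log\bigl(\frac1d\sum_i e^{-\eta\hL_{t,i}}\bigr)$. This is minus the logarithm of a power mean of order $\eta$, so it is nonincreasing in $\eta$. Using $\eta_{t+1}\le\eta_t$, and then $-\log y\ge1-y$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get
\[
 \Phi_t(\eta_{t+1})-\Phi_{t-1}(\eta_t)
 \ge-\frac1{\eta_t}\log\sumi p_{t,i}e^{-\eta_t\hl_{t,i}}
 \ge\sumi p_{t,i}\Bigl(\hl_{t,i}-\frac{\eta_t}2\hl_{t,i}^2\Bigr).
\]
The left-hand sides add up to $\Phi_T(\eta_{T+1})\le\hL_{T,j}+(\log d)/\eta_{T+1}$, for any arm $j$. By \eqref{eq:moments}, the right-hand side has conditional expectation at least $\E_t[\ell_{t,I_t}]-\frac32\eta_tQ_t$, while $\E[\hL_{T,j}]\le\E[\sum_t\ell_{t,j}]$. Hence
\[
 R_T\le\E\Bigl[\frac{\log d}{\eta_{T+1}}+\frac32\sumt\eta_tQ_t\Bigr].
\]
The first term equals $\sqrt{(d+\sum_tQ_t)\log d}$. As $Q_t\le d$, we have $\eta_t\le\sqrt{(\log d)/\sum_{s\le t}Q_s}$, so by \eqref{eq:sum} the second term is at most $3\sqrt{(\sum_tQ_t)\log d}$.
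\end{proof}

Lemma~\ref{lem:graph} turns this into the main result.

\begin{corollary}\label{cor:exp}
With the same parameters and $h_t=\log\bigl(1+\sqrt{td/\log d}\bigr)$, \expix{} has regret
\[
 R_T\le4\,\E\Bigl[\sqrt{\bigl(d+\textstyle\sumt h_t\alpha_t\bigr)\log d}\,\Bigr].
\]
\end{corollary}

\begin{proof}
Since $Q_s\le d$ for all $s$, we have $1/\gamma_t\le\sqrt{td/\log d}$. Lemma~\ref{lem:graph} with $m=1$ and $c=\gamma_t$, applied to the conditional law of $I_t$, gives $Q_t\le h_t\alpha_t$.
\end{proof}

The expectation is needed only if the $\alpha_t$ are random. Corollary~1 of \citet{kocak} follows, since in place of $h_t\alpha_t$ it has $2(H_t\alpha_t+1)$, where
\[
 H_t=\log\Bigl(1+\frac{\lceil d^2\sqrt{td/\log d}\,\rceil+d}{\alpha_t}\Bigr)\ge h_t.
\]

\section{Combinatorial semi-bandits with side observations}

The learner now plays $\bV_t$ from a set $\Sw\subseteq\{0,1\}^d$ whose members have at most $m$ ones, and the regret is
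\[
 R_T=\max_{\bv\in\Sw}\E\Bigl[\sumt(\bV_t-\bv)\tr\bl_t\Bigr].
\]
As in \citet{kocak}, the adversary in this setting is oblivious: losses and graphs are fixed before the game. We keep the notation of Section~\ref{sec:bandit} and add $q_{t,i}=\E_t[V_{t,i}]$.

\subsection{Perturbed leaders with geometric resampling}

The algorithm \fplix{} draws a vector $\bZ_t$ of independent exponential variables with mean one and plays
\[
 \bV_t=\operatorname*{arg\,min}_{\bv\in\Sw}\ \bv\tr\bigl(\hbL_{t-1}-\bZ_t/\eta_t\bigr).
\]
Its loss estimates use a variant of geometric resampling \citep{neu13}. After seeing $G_t$, the algorithm draws fresh independent copies of $\bV_t$. Let $K_{t,i}$ be the smaller of the index of the first copy that reveals $i$ and an independent geometric variable on $\{1,2,\dots\}$ with parameter $\gamma_t\in(0,1]$. The estimate is $\hl_{t,i}=K_{t,i}O_{t,i}\ell_{t,i}$.

These estimates obey \eqref{eq:moments} up to a factor of two:
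\begin{equation}\label{eq:moments2}
 \ell_{t,i}-\frac{\gamma_t}{o_{t,i}+\gamma_t}\le\E_t[\hl_{t,i}]\le\ell_{t,i}
 \qquad\text{and}\qquad
 \E_t[\hl_{t,i}^2]\le\frac2{o_{t,i}+\gamma_t}.
\end{equation}
To check this, drop the indices. Given the past, $K$ is independent of $O$ and geometric with parameter $r=o+\gamma-o\gamma$, where $\max\{o,\gamma\}\le r\le o+\gamma$. The first claim follows from $\E_t[\hl]=\ell o/r$. The second follows from $\E_t[\hl^2]\le o(2-r)/r^2\le 2/r-1$ and
\[
 \frac2r-\frac2{o+\gamma}=\frac{2o\gamma}{ro+r\gamma}\le1.
\]

\subsection{Regret guarantees for \fplix}

The role of $Q_t$ is now played by $\tQ_t(c)=\sumi q_{t,i}/(o_{t,i}+c)$.

\begin{theorem}\label{thm:fpl}
For deterministic parameters $\eta_1\ge\dots\ge\eta_T>0$ and $\gamma_t\in(0,1]$, \fplix{} has regret
\[
 R_T\le\frac{m(\log d+1)}{\eta_T}+\sumt(2m\eta_t+\gamma_t)\,\E\bigl[\tQ_t(\gamma_t)\bigr].
\]
\end{theorem}

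The proof, given in Appendix~\ref{app:fpl}, inserts \eqref{eq:moments2} into the usual analysis of perturbed leaders. Theorem~2 of \citet{kocak} assumes $\gamma_t\le1/2$ and has $4m\eta_t\tQ_t(\gamma_t/(1-\gamma_t))$ in place of $2m\eta_t\tQ_t(\gamma_t)$. It follows from ours, because $\gamma_t/(1-\gamma_t)\le2\gamma_t$ gives $\tQ_t(\gamma_t)\le2\tQ_t(\gamma_t/(1-\gamma_t))$. We also obtain their Corollary~2, with an explicit constant and without the assumption $md>4$.

\begin{corollary}\label{cor:fpl}
Let $C\ge1$, and let $\talpha_t$ be deterministic numbers with $\alpha_t/C\le\talpha_t\le\alpha_t$. With
$\eta_t=\gamma_t=\sqrt{(\log d+1)/\bigl(m(d+\sum_{s<t}\talpha_s)\bigr)}$, \fplix{} has regret
\[
 R_T\le Hm^{3/2}\sqrt{\bigl(d+C\textstyle\sumt\alpha_t\bigr)(\log d+1)},
 \qquad\text{where } H=1+6\log\bigl(1+\sqrt{mdT}\bigr).
\]
\end{corollary}

\begin{proof}
Write $B$ for the square root in the bound and $h=\log(1+\sqrt{mdT})$. Since $1\le1/\gamma_t\le\sqrt{mdT}$, Theorem~\ref{thm:fpl} applies, and Lemma~\ref{lem:graph} gives $\tQ_t(\gamma_t)\le mh\alpha_t$. Therefore
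\[
 R_T\le m^{3/2}B+3m^2h\sumt\eta_t\alpha_t.
\]
As $d+\sum_{s<t}\talpha_s\ge\sum_{s\le t}\alpha_s/C$, inequality \eqref{eq:sum} bounds the last sum by $2B/\sqrt m$.
\end{proof}

\paragraph{Conclusion}
The independence number enters the analysis of implicit exploration through a single count of the draws that no other draw reveals. This count treats single arms and combinatorial actions alike, and needs neither discretization nor extremal graph theory. It improves constants and logarithmic terms but leaves the polynomial rates unchanged. For the optimal dependence on $m$, obtained by a different algorithm, see \citet{wen}.

\appendix

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

\begin{proof}
Draw $k$ independent copies of $\bV$. Call a node \emph{private} to a copy if that copy selects it and no other copy reveals it. Pick one private node from each copy that has one. There is no edge from one pick to another, since the copy of the first would then reveal the second. Because of the loops, the picks are also distinct, so they form an independent set. Thus at most $\alpha$ copies have private nodes, and each has at most $m$.

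Node $i$ is private to a given copy with probability $q_i(1-o_i)^{k-1}$, where $0^0=1$. Taking the expectation of the number of private nodes gives
\[
 k\sumi q_i(1-o_i)^{k-1}\le m\alpha\qquad\text{for every }k\ge1.
\]
Writing $o_i+c=(1+c)-(1-o_i)$ and expanding in a geometric series, we conclude that
\[
 \sumi\frac{q_i}{o_i+c}
 =\sum_{k=1}^\infty\frac{\sumi q_i(1-o_i)^{k-1}}{(1+c)^k}
 \le\sum_{k=1}^\infty\frac{m\alpha}{k(1+c)^k}
 =m\alpha\log\Bigl(1+\frac1c\Bigr).\qedhere
\]
\end{proof}

We add two remarks that the regret bounds do not use. First, Lemma~1 of \citet{kocak} is stated for weights $p_i\in[0,1]$ with $\sum_ip_i\le m$. To recover that form, let $\bV$ select only node $i$ with probability $p_i/m$, and nothing with the remaining probability. Since $\|\bV\|_1\le1$, our lemma gives
\[
 \sumi\frac{p_i}{\frac1m\sum_{j\to i}p_j+c}\le m\alpha\log\Bigl(1+\frac1c\Bigr).
\]
Second, the factor $\log(1+1/c)$ cannot be replaced by any smaller function of $c$. If $j\to i$ exactly when $j\le i$, and $\bV$ selects one uniformly random node, then $m=\alpha=1$ and the sum in the lemma is $\sumi1/(i+cd)$. This tends to $\log(1+1/c)$ as $d\to\infty$.

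\section{Proof of Theorem~\ref{thm:fpl}}\label{app:fpl}

We use the be-the-leader argument \citep{kalai,hutter}, followed by the shift of the perturbation used by \citet{neu13,neu16}.

\begin{proof}
Let $\bZ$ be a copy of $\bZ_1$ that is independent of the game. Put $1/\eta_0=0$ and $\Psi_t=\min_{\bu\in\Sw}\bu\tr(\hbL_t-\bZ/\eta_t)$. For $t\ge1$, let $\tV_t$ be the minimizer, which is almost surely unique. Using $\tV_t$ as a candidate in $\Psi_{t-1}$ gives
\[
 \Psi_t-\Psi_{t-1}\ge\tV_t\tr\hbl_t-m\|\bZ\|_\infty\Bigl(\frac1{\eta_t}-\frac1{\eta_{t-1}}\Bigr).
\]
We have $\Psi_0=0$, $\Psi_T\le\bv\tr\hbL_T$ for every $\bv\in\Sw$, and $\E\|\bZ\|_\infty=\sum_{k=1}^d1/k\le\log d+1$. Summing over $t$ and using $\E_t[\hl_{t,i}]\le\ell_{t,i}$, we obtain
\begin{equation}\label{eq:btl}
 \sumt\E\bigl[\tV_t\tr\hbl_t\bigr]\le\min_{\bv\in\Sw}\sumt\bv\tr\bl_t+\frac{m(\log d+1)}{\eta_T}.
\end{equation}

It remains to compare $\tV_t$ with $\bV_t$. Condition on the whole game, and write $\Prob_{\bZ}$ and $\E_{\bZ}$ for probability and expectation over $\bZ$ alone. Let $\pi_t$ be the law of the minimizer of $\bu\tr(\hbL_{t-1}-\bZ/\eta_t)$, which is also the law of $\bV_t$ given the first $t-1$ rounds. Fix $\bv\in\Sw$ and split $\hbl_t=\bm{x}+\bm{y}$, where $x_i=v_i\hl_{t,i}$. The event that $Z_i\ge\eta_tx_i$ for all $i$ has probability $e^{-\eta_t\bv\tr\hbl_t}$. Given this event, $\bZ'=\bZ-\eta_t\bm{x}$ has the original law of $\bZ$, as the exponential distribution is memoryless. Moreover,
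\[
 \hbL_t-\bZ/\eta_t=\bigl(\hbL_{t-1}-\bZ'/\eta_t\bigr)+\bm{y}.
\]
Adding $\bm{y}$ leaves the cost of $\bv$ unchanged and lowers the cost of no action. So if $\bv$ is the minimizer for the vector in parentheses, then $\tV_t=\bv$. This shows that $\Prob_{\bZ}[\tV_t=\bv]\ge e^{-\eta_t\bv\tr\hbl_t}\pi_t(\bv)$. By $e^{-a}\ge1-a$ and the Cauchy--Schwarz inequality,
\[
 \E_{\bZ}\bigl[\tV_t\tr\hbl_t\bigr]
 \ge\sum_{\bv\in\Sw}\pi_t(\bv)\Bigl(\bv\tr\hbl_t-\eta_t\bigl(\bv\tr\hbl_t\bigr)^2\Bigr)
 \ge\sumi q_{t,i}\bigl(\hl_{t,i}-m\eta_t\hl_{t,i}^2\bigr).
\]
By \eqref{eq:moments2}, applying $\E_t$ to the right-hand side gives at least $\E_t[\bV_t\tr\bl_t]-(\gamma_t+2m\eta_t)\tQ_t(\gamma_t)$. Substituting this into \eqref{eq:btl} proves the theorem.
\end{proof}

\end{document}
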